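# CLUSTERS OF EIGENVALUES AND THE ORDER OPTIMALITY OF REGULARIZATION METHODS FOR STATISTICAL INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral regularization methods are known to match the rate of spectral cut-off for regularly distributed eigenvalues, and for exponentially ill-posed problems under logarithmic source conditions. We determine, up to constants, the best mean square error of Landweber iteration and iterated Tikhonov regularization for an arbitrary Hilbert–Schmidt operator in white noise. This gives necessary and sufficient conditions for order optimality. For the backwards heat equation under Hölder source conditions the outcome depends on the domain. On the $d$-dimensional cube, Landweber iteration is order optimal if and only if $d=1$ or $d\ge5$. On almost every spherical cap larger than a hemisphere it loses a power of the logarithm of the noise level. These losses persist for Tikhonov regularization, $\nu$-methods and conjugate gradients, under any parameter choice rule. On an interval, Tikhonov regularization is order optimal only up to half its qualification.

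**AMS subject classifications.** 62G05, 65J20, 35R30, 35P20, 11E25

**Key words.** Statistical inverse problems, Landweber iteration, conjugate gradients, minimax rates, saturation, backwards heat equation, sums of squares

## 1. Introduction

We consider the recovery of an element $f$ of a Hilbert space from data

$$Y=Kf+\sigma\varepsilon, \tag{1.1}$$

where $K$ is a known Hilbert–Schmidt operator and $\varepsilon$ is Gaussian white noise. On source sets, spectral cut-off attains the minimax mean integrated square error (MISE) up to an absolute factor [5, 6]. Landweber iteration and Tikhonov regularization avoid the singular value decomposition, and one would like to know whether this costs any accuracy.

Bissantz, Hohage, Munk & Ruymgaart [1] showed that the rate is preserved in two situations. Their Theorem 5 concerns eigenvalue counting functions that are smooth, or close to a smooth function of power-like growth. Their Theorem 6 covers exponentially ill-posed problems under logarithmic source conditions. It applies to the backwards heat equation on every compact manifold, because only Weyl's law is needed.

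Neither theorem decides the heat equation under Hölder source conditions. These are the classical assumption that the unknown temperature has itself evolved from a state of bounded norm at an earlier time. We ask whether the shape of the body then decides which methods are optimal.

Later optimality results also assume regularity of the spectrum (e.g. Blanchard & Mücke [2], Li & Werner [15], Hucker & Reiß [13]). In the other direction, Dhillon *et al.* [4] and Kim *et al.* [14] show that principal component regression can be far better than ridge regression and gradient descent, and [14] gives sharp instance-wise risk bounds. The separation in [14] comes from the mechanism used here: a filter without a jump admits noise from many eigenvalues just below its threshold. The examples in those papers are constructed for the purpose, and in [14] they change with the sample size. Lu *et al.* [17] found that the saturation threshold of kernel methods is halved when the dimension grows with the sample size.

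We characterize the fixed operators for which the rate is preserved, and show that both phenomena occur for the heat equation on elementary domains. With $L:=\ln(1/\sigma)$ and Hölder exponent $\nu>0$, the results are as follows.

| Domain | Landweber | $m$-times iterated Tikhonov, $\nu\le m$ |
|---|---|---|
| interval, sphere, hemisphere | optimal | optimal iff $\nu\le m/2$ |
| cube or cubic torus, $d=2,3,4$ | not optimal | not optimal |
| any box or flat torus, $d\ge5$ | optimal | optimal |
| almost every cap in $S^2$ larger than a hemisphere | loses a power of $L$ | loses at least a power of $L$ |

All these operators satisfy Assumption 2 of [1], so the additional hypothesis in [1, Theorem 5] cannot be dropped.

The setting is fixed in §2 and the general estimates are stated in §3. In §4 they are applied to the heat equation. Three lemmas on eigenvalue clusters and the proofs for §3 are given in §5.

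## 2. Framework

We write $a\ll b$ if $a\le Cb$, and $a\asymp b$ if $a\ll b\ll a$.

**2.1. Estimators and smoothness classes.** Let $K$ be injective, of infinite rank, and scaled so that $\|K\|\le1$. Let $\rho_1\ge\rho_2\ge\dots>0$ be the eigenvalues of $K^*K$, with orthonormal eigenvectors $u_j$. Then (1.1) reads $Y_j=\sqrt{\rho_j}f_j+\sigma\xi_j$ with independent standard normal $\xi_j$.

A filter $\Phi$ defines the estimator $\hat f=\Phi(K^*K)K^*Y$ and the residual function $r(s)=1-s\Phi(s)$. For a continuous, strictly increasing $\Lambda$ with $\Lambda(0)=0$, put $F_\Lambda=\{\Lambda(K^*K)w:\|w\|\le1\}$. Then

$$\sup_{f\in F_\Lambda}\mathbf E\|\hat f-f\|^2=\sup_j\Lambda(\rho_j)^2r(\rho_j)^2+\sigma^2\sum_j\rho_j\Phi(\rho_j)^2. \tag{2.1}$$

For a method $(\Phi_\alpha)_{0<\alpha\le1}$, let $\mathcal R(\sigma)$ be the infimum of (2.1) over $\alpha$.

**2.2. Order optimality.** Define

$$V(t)=\sum_{\rho_j>t}\frac1{\rho_j},\qquad H(t)=\sum_{\rho_j\le t}\rho_j,\qquad \mathcal R^{\rm SC}_t(\sigma)=\Lambda(t)^2+\sigma^2V(t).$$

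The best risk of spectral cut-off is $\mathcal R^{\rm SC}(\sigma)=\min_t\mathcal R^{\rm SC}_t(\sigma)$. The minimum is attained at an eigenvalue $t_\sigma$, and $t_\sigma\to0$ as $\sigma\to0$. We call a method *order optimal* if

$$D(\sigma):=\mathcal R(\sigma)/\mathcal R^{\rm SC}(\sigma)$$

stays bounded as $\sigma\to0$. By [5, 6] this means that it attains the minimax risk up to a constant. For $t<\rho_1$ we also use the noise level $\sigma_t:=\Lambda(t)V(t)^{-1/2}$.

**2.3. Assumptions on the regularization method.**

**Assumption 1.** *There are $C_1\ge1$ and a continuous decreasing function $g:[0,\infty)\to(0,1]$ such that, for $\alpha,s\in(0,1]$,*

$$C_1^{-1}\le(\alpha+s)\Phi_\alpha(s)\le C_1, \tag{2.2a}$$
$$g(C_1s/\alpha)\le r_\alpha(s)\le g(s/\alpha), \tag{2.2b}$$
$$\Lambda(s)g(s/\alpha)\le C_1\Lambda(\alpha). \tag{2.2c}$$

Let $\Lambda(t)=t^\nu$. Landweber iteration, with $r_\alpha(s)=(1-s/2)^{\lceil2/\alpha\rceil}$, satisfies the assumption for all $\nu$ with $g(u)=e^{-u}$. The $m$-times iterated Tikhonov method satisfies it for $\nu\le m$ with $g(u)=(1+u)^{-m}$.

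Some upper bounds need less. A method is *standard* for the exponent $\nu$ if $|\Phi_\alpha(s)|\ll(\alpha+s)^{-1}$ and $s^\nu|r_\alpha(s)|\ll\alpha^\nu$ on the spectrum. This includes all methods of [1] with qualification at least $\nu$.

**2.4. Data-dependent filters.** Fix $c\in(0,1/2]$. Let $\mathcal F_c$ consist of the bounded functions $\Phi\ge0$ on $(0,1]$ with the property

$$s\Phi(s)\ge\tfrac12\quad\Longrightarrow\quad\Phi\ge c/s\ \text{ on }(0,s].$$

We call an estimator *soft* if, almost surely, it is given by a filter in $\mathcal F_c$ or is a conjugate gradient iterate for $K^*Kf=K^*Y$ started at $0$. The filter and the iteration number may depend on the data in any way.

Nonnegative decreasing filters belong to $\mathcal F_{1/2}$. This covers gradient descent with variable steps in $(0,1]$ and nonstationary iterated Tikhonov regularization, since their residuals are convex.

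Filters satisfying (2.2a) belong to $\mathcal F_c$ with $c=1/(2C_1^2)$. This covers the $\nu$-methods [7, §6.3]. Indeed, their $k$th residual at $s=\sin^2\vartheta$ is a normalized Gegenbauer polynomial of degree $2k$ in $\cos\vartheta$. Its cosine expansion gives $1-r(s)=2\sum_{|i|\le k}p_i\sin^2(i\vartheta)$, with probability weights satisfying $p_i\gg1/k$ for $|i|\le(k+1)/2$. Hence $1-r(s)\asymp\min(1,k^2s)$.

Let $D_*(\sigma)$ be the infimum over soft estimators of the maximal MISE on $F_\Lambda$, divided by $\mathcal R^{\rm SC}(\sigma)$. For each method just mentioned, $D_*\le D$ if $c$ is small enough.

## 3. MISE estimates

**3.1. A two-sided estimate.** For $x,y>0$ let

$$\psi(x,y)=\min_{u\ge0}\{x\,g(u)^2+yu^2\}.$$

This function is increasing in both variables and homogeneous of degree one. Balancing the two terms gives

$$\psi(x,y)\asymp\min\{x,\ y\ln^2(e+x/y)\},\qquad \psi(x,y)\asymp\min\{x,\ (xy^m)^{1/(m+1)}\} \tag{3.1}$$

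for Landweber iteration and iterated Tikhonov regularization, respectively.

**Theorem 1.** *Let Assumption 1 hold. For all $\sigma>0$ and all $t<\rho_1$ with $H(t)\le1$,*

$$\mathcal R(\sigma)+\mathcal R^{\rm SC}_t(\sigma)\asymp\mathcal R^{\rm SC}_t(\sigma)+\max_{\rho_j>t}\psi\Big(\Lambda(\rho_j)^2,\frac{\sigma^2H(t)}{\rho_j^2}\Big), \tag{3.2}$$

*with constants depending only on $C_1$.*

Since $\mathcal R\gg\mathcal R^{\rm SC}$, the choice $t=t_\sigma$ determines the order of $\mathcal R(\sigma)$.

**3.2. Comparison with spectral cut-off.** To a level $t$ and an eigenvalue $\rho>t$ we attach

$$x=\frac{\Lambda(\rho)^2}{\Lambda(t)^2},\qquad y=\frac{H(t)}{\rho^2V(t)}. \tag{3.3}$$

Here $x$ is the relative cost of missing the component at $\rho$, and $y$ is the relative cost of the noise admitted by resolving it. Put

$$J(t)=\max_{\rho>t}\psi(x,y),\qquad P(t)=\frac{H(t)}{t^2V(t)}.$$

**Corollary 2.** *Under Assumption 1, for small $\sigma$ and $t$,*

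$$D(\sigma)\ll1+J(t_\sigma),\qquad J(t)\ll1+D(\sigma_t). \tag{3.4}$$

*Thus the method is order optimal if and only if $J$ is bounded on the eigenvalues.*

*For $\Lambda(t)=t^\nu$, this holds if and only if there is a constant $C>1$ such that all pairs of eigenvalues with $\rho\ge Ct$ satisfy*

$$H(t)\ln^2(\rho/t)\le C\rho^2V(t)\qquad\text{(Landweber)}, \tag{3.5}$$
$$H(t)(\rho/t)^{2\nu/m}\le C\rho^2V(t)\qquad\text{(iterated Tikhonov, }\nu\le m). \tag{3.6}$$

In particular, Landweber iteration is order optimal either for all Hölder exponents or for none.

**Corollary 3.** *Let $\Lambda(t)=t^\nu$ and let $\sigma$ be small. Every standard method satisfies*

$$D(\sigma)\ll(1+P(t_\sigma))^{\nu/(\nu+1)}. \tag{3.7}$$

*Landweber iteration also satisfies*

$$D(\sigma)\ll\big(H(t_\sigma)/t_\sigma\big)^{2\nu/(2\nu+1)}. \tag{3.8}$$

**3.3. A lower bound for all parameter choice rules.**

**Theorem 4.** *Let $\rho=\rho_k>t>0$ and $f=\Lambda(\rho)u_k$. On an event of probability at least $1/24$, every soft estimator satisfies*

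$$\|\hat f-f\|^2\ge\frac{c^2}2\min\Big\{\Lambda(\rho)^2,\frac{\sigma^2H(t)}{\rho^2}\Big\}.$$

*Consequently $D_*(\sigma_t)\ge(c^2/96)\min\{x,y\}$.*

## 4. Applications

Let $K=e^{T\Delta}$ on $L^2(M)$, where $M$ is a compact $d$-dimensional manifold or a box, with Dirichlet conditions if there is a boundary. Let $\Lambda(t)=t^\nu$. From now on constants may depend on $M$, $T$, $\nu$ and the method.

Put $\tau=2T$, so that $\rho_j=e^{-\tau\lambda_j}$, where $\lambda_j$ are the eigenvalues of $-\Delta$. In this section "eigenvalue" refers to $-\Delta$. For $t=e^{-\tau\lambda}$ we have $P(t)=A(\lambda)/B(\lambda)$, where

$$A(\lambda)=\frac{H(t)}t=\sum_{\lambda_j\ge\lambda}e^{-\tau(\lambda_j-\lambda)},\qquad B(\lambda)=tV(t)=\sum_{\lambda_j<\lambda}e^{-\tau(\lambda-\lambda_j)}.$$

Thus $P$ compares the numbers of eigenvalues at bounded distance to the right and to the left of $\lambda$. Weyl's law does not resolve this scale. It does give $B(\lambda)=e^{o(\lambda)}$, hence $V(t)=t^{-1+o(1)}$, and therefore

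$$L\sim(2\nu+1)T\lambda\qquad\text{if }\sigma=\sigma_t\text{ or }t=t_\sigma. \tag{4.1}$$

If $\lambda-h$ is an eigenvalue and $h>0$, then (3.3) becomes

$$x=e^{2\nu\tau h},\qquad y=\frac{A(\lambda)}{B(\lambda)}\,e^{-2\tau h}. \tag{4.2}$$

Suppose that $A(\lambda)/B(\lambda)\gg p\to\infty$ along a sequence. Theorem 4 then gives

$$D_*(\sigma_t)\gg\begin{cases}p^{\nu/(\nu+1)}&\text{if }2(\nu+1)\tau h=\ln p+O(1),\\ p^{\nu/(\nu+1)-o(1)}&\text{if }2(\nu+1)\tau h\sim\ln p.\end{cases} \tag{4.3}$$

To prove a loss it thus suffices to find a cluster that dominates its predecessors, together with one eigenvalue at the right distance before it.

### 4.1. Intervals and spheres

**Theorem 5.** *Let $M$ be the unit sphere $S^d$ or a hemisphere of it, for example the interval $(0,\pi)$. Landweber iteration is order optimal for every $\nu$. For $\nu\le m$, the $m$-times iterated Tikhonov method is order optimal if and only if $\nu\le m/2$. For $m/2<\nu\le m$ it satisfies*

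$$\limsup_{\sigma\to0}\frac{\ln D(\sigma)}{\sqrt L}=\frac{4(2\nu-m)}{m+1}\sqrt{\frac T{2\nu+1}}.$$

*Proof.* The eigenvalue $\lambda=l(l+d-1)$ has multiplicity $\asymp l^{d-1}$ and lies at distance $\gamma\sim2\sqrt\lambda$ from the preceding one. Hence $A(\lambda)/B(\lambda)\asymp e^{\tau\gamma}$. In (4.2) we have $h\ge\gamma$ and $y\asymp e^{\tau(\gamma-2h)}$. So $h^2y$ is bounded, which is (3.5).

For the Tikhonov method we have $y\ll x$ and $xy^m\asymp e^{\tau(m\gamma-2(m-\nu)h)}$. The last expression is largest at $h=\gamma$, so (3.1) gives

$$J(t)\asymp\exp\Big(\tau\gamma\,\frac{2\nu-m}{m+1}\Big).$$

The assertions follow from (3.4) and (4.1). ∎

### 4.2. Flat tori and boxes

The eigenvalues of a flat torus are $|Gv|^2$, $v\in\mathbb Z^d$, for an invertible matrix $G$. For a box, $G$ is positive and diagonal, and $v\in\mathbb N^d=\{1,2,\dots\}^d$. We call $M$ *commensurable* if $G$ is a real multiple of an integer matrix. Cubes and cubic tori are commensurable.

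**Theorem 6.** *Let $M$ be a flat torus or a box, and let $T,\nu>0$.*

1. *If $d\ge5$, every standard method is order optimal, and $\mathcal R(\sigma)\asymp(\sigma^2L^{d/2-1})^{2\nu/(2\nu+1)}$.*

2. *If $d\in\{3,4\}$ and $M$ is commensurable, then*
$$\limsup_{\sigma\to0}\frac{D_*(\sigma)}{(\ln\ln L)^{\nu/(\nu+1)}}>0.$$
*For $d=4$ this order is exact: every standard method has $D(\sigma)\ll(\ln\ln L)^{\nu/(\nu+1)}$.*

3. *If $d=2$ and $M$ is commensurable, then, with $D$ referring to Landweber iteration,*
$$\limsup_{\sigma\to0}\frac{\ln D_*(\sigma)}{\ln L/\ln\ln L}\ge\frac{\nu\ln2}{2\nu+2},\qquad\limsup_{\sigma\to0}\frac{\ln D(\sigma)}{\ln L/\ln\ln L}\le\frac{2\nu\ln2}{2\nu+1}.$$

4. *If $d\in\{2,3,4\}$, then $D_*$ is unbounded as $\sigma\to0$ for a residual set of tori and a residual set of boxes.*

*Proof.* 1. Götze [8] proved that for $d\ge5$ and every invertible $G$,

$$\#\{v\in\mathbb Z^d:|Gv|^2\le\lambda\}=c_G\lambda^{d/2}+O(\lambda^{d/2-1}).$$

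For a box we remove the coordinate hyperplanes, using the elementary lattice point estimate in dimension $d-1$, and divide by $2^d$. This introduces a multiple of $\lambda^{(d-1)/2}$ and leaves the order of the remainder unchanged.

In both cases, every interval of a sufficiently large fixed length near $\lambda$ contains $\asymp\lambda^{d/2-1}$ eigenvalues. So $A(\lambda)\asymp B(\lambda)\asymp\lambda^{d/2-1}$, and (3.7) gives optimality. The rate follows from $V(t)\asymp t^{-1}|\ln t|^{d/2-1}$.

For parts 2 and 3 we absorb the scalar factor of $G$ into $\tau$. With $q=|\det G|\in\mathbb N$, the eigenvalues are then

$$|v|^2,\quad v\in\mathcal V,\qquad\text{where }q\mathbb N^d\subset\mathcal V\subset\mathbb Z^d. \tag{4.4}$$

Let $w(n)$ be the multiplicity of $n$. The classical facts on sums of squares and divisors used below are in [9, 10].

2\. Every positive $n\equiv d\pmod 8$ is a sum of $d$ odd squares, so the spectrum has bounded gaps. Lemma 9 provides arbitrarily large $n$ with $A(n)/B(n)\gg p:=\ln\ln n$. Since the gaps are bounded, $h$ can be chosen as in the first line of (4.3).

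Now let $d=4$. Jacobi's formula gives $w(n)\le8\sum_{i\mid n}i\ll n\ln\ln n$. An integer $n\equiv4\pmod8$ has $\sum_{i\mid n/4}i\ge n/4$ representations as a sum of squares of four positive odd numbers. Hence $A(n)\ll n\ln\ln n$ and $B(n)\gg n$ for all large $n$, and (3.7) applies.

3\. The lower bound follows from Lemma 10 and (4.3), since there $k\sim\ln n/(2\ln\ln n)$. The upper bound follows from (3.8) and the divisor bound $w(n)\le2^{(1+o(1))\ln n/\ln\ln n}$.

4\. Let $U_k$ be the set of $G$ for which there are a number $\lambda$ outside the spectrum and an eigenvalue $\lambda-h$ with $h>k$ and $y>k$. It is open, because $A(\lambda)$ and $B(\lambda)$ are continuous in $G$ as long as $\lambda$ is not an eigenvalue.

It contains every commensurable $G$: take the pairs $(\lambda,h)$ used in parts 2 and 3 and decrease $\lambda$ slightly, noting that $A$ and $B$ are left continuous. Thus $U_k$ is dense. Theorem 4 shows that $D_*$ is unbounded on $\bigcap_kU_k$. ∎

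### 4.3. Spherical caps

On a smooth compact manifold, with or without boundary, the remainder in Weyl's law is $O(\lambda^{(d-1)/2})$ [12, 20]. Hence $A(\lambda)\ll\lambda^{(d-1)/2}$, and (3.8) shows that Landweber iteration always satisfies

$$D(\sigma)\ll L^{(d-1)\nu/(2\nu+1)}. \tag{4.5}$$

A power of $L$ can indeed be lost.

**Theorem 7.** *Let $M\subset S^2$ be the cap of angular radius $\Theta$. For almost every $\Theta\in(\pi/2,\pi)$, including $\Theta=\pi(1+\sqrt5)/4$, and all $T,\nu>0$,*

$$\limsup_{\sigma\to0}\frac{\ln D_*(\sigma)}{\ln L}\ge\frac{\nu}{6(\nu+1)}.$$

*Proof.* By Lemma 11, $A(\lambda)/B(\lambda)\gg l^{1/3}$ at $\lambda=l(l+1)$. In view of (4.1) and (4.3), it suffices to find, for infinitely many $l$, an eigenvalue $l(l+1)-h$ with $6(\nu+1)\tau h\sim\ln l$.

The eigenvalues of angular order $\pm j$ are the numbers $\mu(\mu+1)$ for which the Legendre function $\mathsf P_\mu^{-j}(\cos\Theta)$ vanishes. For fixed $j$ this function is a nonzero multiple of

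$$\cos\big((\mu+\tfrac12)\Theta-\tfrac{j\pi}2-\tfrac\pi4\big)+O(1/\mu)$$

(see [19, §14.15]). Put $\omega=\pi/(2\Theta)$. Taking $j=0$ and $j=1$, we obtain an eigenvalue $b^2\omega^2/4+O(1)$ for every large odd integer $b$.

Suppose that the continued fraction of $\omega$ contains infinitely many runs of four partial quotients equal to $1$. This holds for almost every $\omega$ by ergodicity of the Gauss map, and it holds for $\omega=(\sqrt5-1)/2$.

Along such a run, six consecutive convergents pass twice through the three nonzero classes of $(\mathbb Z/2)^2$, with period three, while alternating around $\omega$. So there are infinitely many convergents $a/b>\omega$ with $a$ and $b$ odd. They satisfy $\eta:=(a^2-b^2\omega^2)/4\in(0,1)$.

Let $\kappa$ be the least odd positive integer with $6(\nu+1)\tau\kappa^2\eta\ge\ln(\kappa a)$, and put $2l+1=\kappa a$. Then $\kappa\to\infty$ as $a\to\infty$, so minimality gives $6(\nu+1)\tau\kappa^2\eta\sim\ln l$. The eigenvalue attached to the odd number $\kappa b$ equals $l(l+1)-\kappa^2\eta+O(1)$, as required. ∎

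**Remark 8.** The losses above are established along sequences of noise levels. Their exact order remains open for caps and for tori and boxes with $d=2,3$. Theorem 4 does not cover polynomial filters designed to imitate the jump of spectral cut-off.

Exponential ill-posedness alone causes no loss. In the gradiometry problem of [1, §5.2], $K^*K$ has eigenvalues $\asymp l^4a^{-2l}$ of multiplicity $2l+1$. So $P$ is bounded, and every standard method is order optimal under Hölder conditions.

## 5. Appendix: Proofs and auxiliary results

We begin with the three lemmas used in §4.

**Lemma 9.** *Assume (4.4) with $d\in\{3,4\}$. Then $A(n)/B(n)\gg\ln\ln n$ for infinitely many integers $n$.*

*Proof.* Let $Q$ be the product of the primes $p$ with $2q<p\le z$, so that $Q\le4^z$. Put

$$\delta_p(a)=p^{1-d}\,\#\{v\in\mathbb F_p^d:|v|^2=a\},\qquad\delta(a)=\prod_{p\mid Q}\delta_p(a).$$

By [16, Theorems 6.26 and 6.27], $\delta_p(a)=1+\big(\frac{-a}p\big)p^{-1}$ for $d=3$. For $d=4$ we have $\delta_p(0)=1+p^{-1}-p^{-2}$, and $\delta_p(a)=1-p^{-2}$ for $a\ne0$.

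Let $\mathcal A_p=\{-b^2:b\in\mathbb F_p^\times\}$ if $d=3$, and $\mathcal A_p=\{0\}$ if $d=4$. If $p\nmid i$, the mean of $\delta_p(a-i)$ over $a\in\mathcal A_p$ is at most $1$. For $d=4$ this is clear, and for $d=3$ it follows from

$$\sum_{b\ne0}\Big(\frac{b^2+i}p\Big)=-1-\Big(\frac ip\Big)\le0.$$

If $p\mid i$, the mean is at most $1+1/p$. So $\mathcal A=\prod_p\mathcal A_p\subset\mathbb Z/Q$ satisfies

$$\sum_{a\in\mathcal A}\delta(a)\gg|\mathcal A|\ln z,\qquad\sum_{a\in\mathcal A}\delta(a-i)\le i\,|\mathcal A|\quad(i\ge1),$$

where the first bound uses Mertens' theorem.

Let $\mathcal N$ be the set of integers in $(dq^2Q^2,4dq^2Q^2]$ with residue in $\mathcal A$. The vectors in $q\{Q+1,\dots,2Q\}^d\subset\mathcal V$ form a complete residue system modulo $Q$. The integer points of the ball of radius $2q\sqrt d\,Q$ are covered by $O(1)$ complete systems. Therefore

$$\sum_{n\in\mathcal N}w(n)\gg Q^{d-1}|\mathcal A|\ln z,\qquad\sum_{n\in\mathcal N}B(n)=\sum_{i\ge1}e^{-\tau i}\sum_{n\in\mathcal N}w(n-i)\ll Q^{d-1}|\mathcal A|.$$

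Hence some $n\in\mathcal N$ has $A(n)/B(n)\ge w(n)/B(n)\gg\ln z\gg\ln\ln n$. Let $z\to\infty$. ∎

**Lemma 10.** *Assume (4.4) with $d=2$. For every large $k$ there are eigenvalues $n$ and $n-h$ such that, as $k\to\infty$,*

$$\ln n\sim2k\ln k,\qquad A(n)/B(n)\ge2^{k-o(k)},\qquad2(\nu+1)\tau h\sim k\ln2.$$

*Proof.* Let $Q$ be the product of the first $k$ primes congruent to $1$ modulo $4$, so that $\ln Q\sim k\ln k$. Choose $b\in\mathbb N$ with $2(\nu+1)\tau q^2b^2\sim k\ln2$, and $a_0\in[0,Q)$ with $Q\mid a_0^2+b^2$. Put $Z=e^{\sqrt k}$, draw $s$ uniformly from $\{1,\dots,\lceil Z^2\rceil\}$, and set

$$a=a_0+Qs,\qquad n=q^2(a^2+b^2),\qquad n-h=q^2(a^2+1).$$

The claims on $\ln n$ and $h$ hold for every $s$. Since $a^2+b^2$ is a sum of two squares divisible by $Q$, we have $w(n)\ge2^k-1$. It remains to find $s$ with $B(n)\le e^{o(k)}$.

Let $\omega_i$ count the primes $p\le Z$ with $p\nmid qQ$ and $p\mid n-i$. As a polynomial in $s$, $n-i$ has at most two roots modulo each prime $p\nmid qQ$. For distinct such primes $p,p'\le Z$, it is therefore divisible by $p$ with probability at most $4/p$, and by $pp'$ with probability at most $8/(pp')$.

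Thus $\mathbf E\,\omega_i^2\ll(\ln\ln Z)^2\ll\ln^2k$. By Markov's inequality and a union bound, some $s$ gives $\omega_i\le k^{3/4}$ for all $1\le i\le k^{5/4}$.

A prime dividing both $qQ$ and $n-i$ divides $i$, and $n-i$ has $O(\sqrt k\ln k)$ prime factors exceeding $Z$. So for these $i$ the number $n-i$ has $O(k^{3/4})$ distinct prime factors, each with exponent at most $\log_2n$. It therefore has $e^{o(k)}$ divisors, and $w(n-i)\le e^{o(k)}$.

The terms with $i>k^{5/4}$ contribute $O(ne^{-\tau k^{5/4}})=o(1)$ to $B(n)$. ∎

The clusters in the next lemma come from the great circles contained in the cap. Such clustering is classical (see Safarov & Vassiliev [21]). What we need in addition is a power saving for the eigenvalues just before a cluster.

**Lemma 11.** *For the cap of radius $\Theta\in(\pi/2,\pi)$ and $\ell_l:=l(l+1)$, we have $B(\ell_l)\ll l^{2/3}$ and $A(\ell_l)\gg l$ as $l\to\infty$.*

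*Proof.* For an order $j\ge0$, the function $u(\vartheta)=\sqrt{\sin\vartheta}\,\mathsf P_\mu^{-j}(\cos\vartheta)$ solves

$$u''+Wu=0,\qquad W=(\mu+\tfrac12)^2-\frac{j^2-1/4}{\sin^2\vartheta}.$$

Call $j$ *exceptional* if $u(\Theta)=0$ for some $\mu\in[l-l^{-1/2},l)$, and write $\lambda=\mu(\mu+1)$. Eigenvalues with smaller $\mu$ contribute $O(l^2e^{-\tau\sqrt l})$ to $B(\ell_l)$.

*Step 1: each exceptional order has only one such $\mu$.* Let $y_k$, $k\ge j$, be the solutions with $\mu=k$, normalized in $L^2(0,\pi)$. They form an orthonormal basis. Green's identity gives

$$(\ell_k-\lambda)\int_0^\Theta uy_k\,d\vartheta=u'(\Theta)y_k(\Theta).$$

The extension of $u|_{(0,\Theta)}$ by zero lies in the form domain, so its expansion converges at $\Theta$. Hence

$$\sum_{k\ge j}\frac{y_k(\Theta)^2}{\ell_k-\lambda}=0. \tag{5.1}$$

The left side is strictly increasing on $(\ell_{l-1},\ell_l)$, which proves the claim. It is positive if $j\ge l$, so these orders are not exceptional.

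*Step 2: no order with $l\sin\Theta+1\le j<l$ is exceptional.* We use the recurrence

$$\cos\vartheta\;y_k=a_{k+1}y_{k+1}+a_ky_{k-1},\qquad a_k=\Big(\frac{k^2-j^2}{4k^2-1}\Big)^{1/2}.$$

For $k\le l$ we have $2a_k\le2a_l\le|\cos\Theta|$. By induction, $0<|y_j(\Theta)|\le\dots\le|y_l(\Theta)|$. Then (5.1) would give

$$\frac1{3\sqrt l}\le\frac1{\ell_l-\lambda}\le\sum_{k<l}\frac1{\lambda-\ell_k}\ll\frac{\ln l}l,$$

which is false for large $l$.

*Step 3: there are $O(l^{2/3})$ exceptional orders $j\le l\sin\Theta-l^{2/3}$.* On $[\pi/2,\Theta]$ the function $W$ is monotone, $W\gg l^{5/3}$, and $|W'|+|W''|\ll l^2$. The Prüfer angle defined by $\tan\phi=\sqrt W\,u/u'$ satisfies

$$\phi'=\sqrt W+\frac{W'}{4W}\sin2\phi.$$

Consequently

$$\int\frac{W'}{4W}\sin2\phi=\int\frac{W'}{4W^{3/2}}\,\phi'\sin2\phi-\int\frac{W'^2}{16W^{5/2}}\sin^22\phi=O\big(l^2(\min W)^{-3/2}\big)=O(l^{-1/2}).$$

Here the integrals are over $[\pi/2,\Theta]$, the first one on the right is integrated by parts, and we use the monotonicity of $W$.

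The values of the Legendre function and its derivative at $0$ [19, (14.5.1), (14.5.2)] give

$$\frac{u'(\pi/2)}{u(\pi/2)}=-\frac{2\,\Gamma(\frac{\mu+j}2+1)\,\Gamma(\frac{\mu-j}2+1)}{\Gamma(\frac{\mu+j+1}2)\,\Gamma(\frac{\mu-j+1}2)}\,\tan\frac{\pi(\mu-j)}2.$$

The quotient of Gamma functions and $\sqrt{W(\pi/2)}$ are both $\asymp l$. Hence $\phi(\pi/2)\in\frac\pi2\mathbb Z+O(l^{-1/2})$, while $\phi(\Theta)\in\pi\mathbb Z$.

Put $W_0=(l+\frac12)^2-j^2/\sin^2\vartheta$ and $X=l\sin\Theta-j$. Then $W_0\asymp l\,(X+l(\Theta-\vartheta))$, so $\int W_0^{-1/2}\ll1/l$. Also $|W-W_0|\ll l^{1/2}$. It follows that, for exceptional $j$,

$$S(j):=\frac2\pi\int_{\pi/2}^\Theta\sqrt{W_0}\,d\vartheta$$

lies within $O(l^{-1/2})$ of an integer. As a function of a real variable $j$, it satisfies

$$-S''(j)=\frac2\pi\int_{\pi/2}^\Theta\frac{(l+1/2)^2}{\sin^2\vartheta}\,W_0^{-3/2}\,d\vartheta\asymp(lX)^{-1/2}.$$

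We now use the second derivative test for integer points near a curve [3, 11]. If $|S''|\asymp\eta\le1$ on an interval of length $X$, then $S$ is within $\epsilon$ of an integer at $O(X\epsilon+X\eta^{1/3}+\eta^{-1/2})$ integer points of that interval.

A dyadic range of $X$ thus contains $O(Xl^{-1/2}+X^{5/6}l^{-1/6}+(lX)^{1/4})$ exceptional orders. Summing over $X\le l$ gives $O(l^{2/3})$. Only $O(l^{2/3})$ orders lie between the ranges of Steps 2 and 3, so $B(\ell_l)\ll l^{2/3}$.

*Step 4: the cluster.* Let $\frac12(1+\sin\Theta)\,l\le j\le l$ and $\mu=l$. Fix $\Theta'\in(\pi/2,\Theta)$ with $\sin\Theta'<\frac12(1+\sin\Theta)$. On $[\Theta',\pi)$ we have $-W\gg l^2$, and $y_l(\pi)=0$. By comparison, $y_l$ and $y_l'$ are exponentially small in $l$ beyond $(\Theta'+\Theta)/2$.

Multiplying $y_l$ by a fixed cut-off function gives an approximate Dirichlet eigenfunction on $(0,\Theta)$. So there is an eigenvalue of order $j$ within $o(1)$ of $\ell_l$, uniformly in $j$. It is at least $\ell_l$, because $j$ is not exceptional. Hence $A(\ell_l)\gg l$. ∎

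*Proof of Theorem 1.* Denote the maximum in (3.2) by $\Psi$ and take $\alpha=\min\{1,(\sigma^2H(t)/\Psi)^{1/2}\}$. Let $\rho_j>t$, and let $u$ be a minimizer in the corresponding value of $\psi$. Then $\sigma^2H(t)u^2/\rho_j^2\le\Psi$, so $u\le\rho_j/\alpha$. By (2.2b),

$$\Lambda(\rho_j)^2r_\alpha(\rho_j)^2\le\Lambda(\rho_j)^2g(u)^2\le\Psi.$$

For $\rho_j\le t$ the left side is at most $\Lambda(t)^2$. By (2.2a) and $H(t)\le1\le V(t)$, the variance is at most

$$C_1^2\sigma^2\big(V(t)+H(t)/\alpha^2\big)\le C_1^2\big(2\sigma^2V(t)+\Psi\big).$$

This proves the upper bound.

For the lower bound, fix $\alpha$ and $\rho_j>t$, and put $\beta=\max(\alpha,t)$ and $u=C_1\rho_j/\beta$. By (2.2a), the variance is at least

$$\frac{\sigma^2H(t)}{4C_1^2\beta^2}=\frac1{4C_1^4}\,\frac{\sigma^2H(t)}{\rho_j^2}\,u^2.$$

If $\beta=\alpha$, then $\Lambda(\rho_j)^2g(u)^2$ is at most the squared bias in (2.1), by (2.2b). If $\beta=t$, it is at most $C_1^2\Lambda(t)^2$, by (2.2c). Adding the two terms gives $\Psi\ll\mathcal R(\sigma)+\Lambda(t)^2$. ∎

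*Proof of Corollary 2.* For the first inequality, take $t=t_\sigma$ in (3.2) and divide by $\mathcal R^{\rm SC}(\sigma)\ge\max\{\Lambda(t)^2,\sigma^2V(t)\}$. For the second, take $\sigma=\sigma_t$. Then $\Psi=\Lambda(t)^2J(t)$ and $\mathcal R^{\rm SC}(\sigma)\le\mathcal R_t^{\rm SC}(\sigma)=2\Lambda(t)^2$.

By (3.1), $J$ is bounded if and only if $y\ln^2(e+x/y)$, respectively $xy^m$, is bounded on the pairs with sufficiently large $x$. The latter condition is (3.6). The former condition and (3.5) each force $y\ll1$ on these pairs. Then $y\ln^2y\ll1$, so $y\ln^2(e+x/y)$ is bounded exactly when $y\ln^2x$ is. ∎

*Proof of Corollary 3.* Let $t=t_\sigma$. A standard method has risk $\ll\alpha^{2\nu}+\sigma^2V(t)+\sigma^2H(t)/\alpha^2$. The choice $\alpha=\min\{1,t(1+P(t))^{1/(2\nu+2)}\}$ gives (3.7).

For (3.8), put $A=H(t)/t\ge1$ and write $\rho/t=zA^{1/(2\nu+1)}$. Since $V(t)\ge1/\rho$, we have $y\le At/\rho$. Hence

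$$\psi(x,y)\le A^{2\nu/(2\nu+1)}\,\psi(z^{2\nu},z^{-1}).$$

By (3.1) the last factor is bounded for $z>0$, and (3.4) concludes the proof. ∎

*Proof of Theorem 4.* The variable $Z=\sum_{\rho_j\le t}\rho_j\xi_j^2$ has mean $H(t)$ and second moment at most $3H(t)^2$. By the Paley–Zygmund inequality and independence, the event $\{\xi_k\le0,\ Z\ge H(t)/2\}$ has probability at least $1/24$. We work on this event.

If $0\le\rho\Phi(\rho)<1/2$, the $k$th coefficient of $\hat f$ is at most $\Lambda(\rho)/2$, and the claim follows. Otherwise we show that

$$\sum_{\rho_j\le t}\Phi(\rho_j)\rho_jY_j^2\ge\frac c\rho\sum_{\rho_j\le t}\rho_jY_j^2. \tag{5.2}$$

This suffices. Indeed, $f_j=0$ and $Y_j=\sigma\xi_j$ for these indices, so the Cauchy–Schwarz inequality gives

$$\|\hat f-f\|^2\ge\sum_{\rho_j\le t}\Phi(\rho_j)^2\rho_jY_j^2\ge\frac{c^2\sigma^2Z}{\rho^2}.$$

For $\Phi\in\mathcal F_c$, (5.2) holds by definition.

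Consider a conjugate gradient iterate other than $0$. Its residual polynomial $r$ is orthogonal to all polynomials of lower degree with respect to the weights $\rho_jY_j^2$, and its zeros are positive [7, Ch. 7]. Let $\theta$ be the smallest zero. On $[0,\theta]$ the function $r$ is convex and $0\le r(s)\le1-s/\theta$.

If $\theta\ge t$, put $s=\min(\rho,\theta)$. Then $r(s)\le1/2$, and convexity gives $\Phi\ge\Phi(s)\ge1/(2\rho)$ on $(0,t]$. This implies (5.2).

If $\theta<t$, we test the orthogonality against $r(s)/(s-\theta)$, a device due to Nemirovskii [18]:

$$\sum_{\rho_j\ge\theta}r(\rho_j)^2Y_j^2\le\sum_{\rho_j>\theta}\frac{r(\rho_j)^2\rho_j}{\rho_j-\theta}Y_j^2=\sum_{\rho_j<\theta}\frac{r(\rho_j)^2\rho_j}{\theta-\rho_j}Y_j^2\le\sum_{\rho_j<\theta}\frac{\rho_j}\theta Y_j^2.$$

We have $1-r(s)\ge s/\theta$ below $\theta$, and $1-r\ge(1-r^2)/2$ everywhere. Therefore

$$\sum_{\rho_j\le t}(1-r(\rho_j))Y_j^2\ge\frac12\sum_{\rho_j<\theta}\frac{\rho_j}\theta Y_j^2+\frac12\sum_{\theta\le\rho_j\le t}Y_j^2\ge\frac1{2t}\sum_{\rho_j\le t}\rho_jY_j^2,$$

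which again implies (5.2). The bound for $D_*$ follows from $\mathcal R^{\rm SC}(\sigma_t)\le2\Lambda(t)^2$. ∎
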